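# Minimax Model Selection for Long-Horizon Off-Policy Evaluation via Dirichlet Tournaments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bellman tournaments can select an occupancy ratio for off-policy evaluation (OPE) without a critic class. Their guarantees come from discounting, however, and become vacuous as the discount factor $\gamma$ approaches one. We determine the minimax error of this problem at long horizons. We propose *Dirichlet pairwise Bellman validation (D-PBV)*, a tuning-free tournament defined for every $\gamma\in[0,1]$. Although it never estimates the $Q$-function, its policy-value error is controlled by the standard deviation of that function. We prove that this dependence is unavoidable. If the target policy has mixing time $\tau$, the effective horizon of model selection is $\min\{(1-\gamma)^{-1},\tau^2\}$, whereas the semiparametric efficiency bound is at most linear in $\tau$. For average rewards, we identify the minimax value error under an arbitrary bound on the tail of the $Q$-function. Root-$n$ estimation is possible if and only if this tail has a finite second moment, although a first moment suffices for a finite efficiency bound. Under a tail of order $t^{-p}$ with $1<p<2$, the minimax rate is $n^{-p/(p+2)}$. This holds even with two bounded candidates, one of them exactly correct, and a full trajectory from a known logging policy. Adding a correctly specified class of $Q$-functions restores the root-$n$ rate.

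## 1 Introduction

### 1.1 Motivation

OPE uses transitions logged under one policy to estimate the value of another. When the effects of actions persist, the quantity of interest is an average reward over a long or infinite horizon. The occupancy ratio was introduced for this regime. It reweights each logged state–action pair once, so its size need not grow with the horizon (Liu et al., 2018). In practice, one fits several ratios and must choose among them without observing the true one.

Van der Laan, Syrgkanis and Kallus (2026) showed that the candidates can serve as one another's critics. Their adjoint pairwise Bellman validation (A-PBV) has Hellinger error of order $(1-\gamma)^{-1}$ times the sum of the best candidate's error and a validation term. This bound diverges as $\gamma\to1$, even when the target policy forgets its initial state within a few steps.

Semiparametric theory suggests what should replace the discount factor. The efficiency bound is a weighted variance of the temporal-difference error (Kallus and Uehara, 2022; Liao et al., 2022). It is controlled by the first absolute moment of the centered $Q$-function, and so grows at most linearly with the mixing time. One might expect a good selector to attain this order when one of the candidates is correct. We show that no procedure can, and we identify the quantity that takes its place.

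### 1.2 Contributions

We introduce D-PBV, which penalizes each pairwise critic by its squared change across a transition. For $M$ mutually comparable candidates bounded by $C$, its value error from $n$ independent transitions is of order at most

$$
\{1+\operatorname{sd}(Q)\}\Big\{\text{best candidate's Hellinger error}+\sqrt{C\log(2M)/n}\Big\}.
$$

Here the standard deviation is taken under the target occupancy. The bound requires no discounting, no mixing of the target policy, and no model for $Q$. A truncated version applies when $Q$ has heavy tails (Theorem 5.1).

Our main results are matching lower bounds, which apply to all estimators. For average rewards, we determine the minimax value error under any bound on the tail of $Q$ (Theorem 5.2). Under a mixing-time bound, we determine the optimal oracle inequality for the ratio, including its dependence on the discount factor, mixing time, coverage, class size, and approximation error (Theorem 5.4).

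These results show that a second class of candidates, for $Q$, can change the rate of convergence (Proposition 5.5). The table summarizes the comparison for $\gamma=1$ and correctly specified classes of fixed size.

| Candidates | Governing moment | Samples for error $\epsilon$ at mixing time $\tau$ | Error under a $t^{-p}$ tail, $1<p<2$ |
|---|---|---|---|
| Ratios | $\mathbb E Q^2$ | $\Theta(C\tau^2/\epsilon^2)$ | $\Theta(n^{-p/(p+2)})$ |
| Ratios and $Q$-functions | $\mathbb E\lvert Q\rvert$ | $O(C\tau/\epsilon^2)$ | $O(n^{-1/2})$ |

Finally, we determine how the factor $\tau^2$ decreases to the on-policy factor $\tau$ as the logging policy approaches the target (Theorem 5.6).

### 1.3 Related work

**Estimation and selection of occupancy ratios.** Minimax methods test the adjoint Bellman equation against a separate critic class (Liu et al., 2018; Nachum et al., 2019; Uehara et al., 2020). Zhang et al. (2020) and Wen et al. (2020) study estimation of undiscounted stationary ratios. Van der Laan and Kallus (2026) avoid critics by iterating a one-step Kullback–Leibler (KL) contraction over a convex log-ratio class. They obtain a KL approximation factor of order $(1-\gamma)^{-1}$ and also treat an undiscounted analogue. Tournaments for $Q$-functions are developed by Xie and Jiang (2021) and Liu et al. (2025).

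**Relation to A-PBV.** The closest work is van der Laan et al. (2026). We take from it the use of penalized critics built from pairs of candidates, as well as the sampling and boundedness conditions. We change the critic and the penalty so that no one-step contraction is needed. The resulting antisymmetric score is analyzed in the manner of $\rho$-estimation (Baraud et al., 2017).

**Efficiency and lower bounds.** In tabular average-reward problems with a simulator, the optimal sample size is linear in the mixing time (Wang et al., 2024). See Zurek et al. (2025) for tabular offline results. Mehrabi and Wager (2024) show that heavy-tailed ratios can rule out root-$n$ OPE, whereas our ratios are bounded. That an efficiency bound may not be uniformly attainable is a theme of Robins and Ritov (1997).

Our hard instances combine two known ideas. The first is to conceal part of the state in a large set of labels (Foster et al., 2022; Jia et al., 2024). The second is that adding a direction variable can speed up a random walk quadratically (Diaconis et al., 2000; Chen et al., 1999).

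## 2 OPE setup

### 2.1 MDP and validation data

Let $X=(S,A)$ be a state–action pair in a Markov decision process (MDP), with reward $R\in[0,1]$ and mean reward $r(X)$. Let $P_\pi$ be the state–action kernel of the target policy $\pi$, and let $d_0$ be its initial distribution.

We observe validation transitions $(X_t,R_t,S_t')$ for $t=1,\ldots,n$. The sequence $(X_t)$ is a stationary Markov chain with marginal law $\nu$ and transition operator $P_b$. Given the history through $X_t$, the pair $(R_t,S'_t)$ follows the MDP law at $X_t$. This covers both independent transitions and a trajectory of a logging policy $b$.

The candidates $w_1,\ldots,w_M$ are fitted on independent data and treated as fixed. We write $\mathbb P_n$ for the validation average and $H_\nu(f,g):=\|\sqrt f-\sqrt g\|_{2,\nu}$ for the Hellinger distance.

### 2.2 Bellman and adjoint Bellman equations

For $\gamma\in[0,1]$, define the restart kernel

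$$
P_\gamma(x,\cdot):=\gamma P_\pi(x,\cdot)+(1-\gamma)d_0,
$$

and let $d$ be its invariant law. For $\gamma<1$, this is the normalized discounted occupancy. For $\gamma=1$, it is the stationary law of $P_\pi$, which we assume exists and is unique. We assume $d\ll\nu$ and estimate

$$
w^\pi:=\mathrm dd/\mathrm d\nu,\qquad J:=\mathbb E_d\,r(X).
$$

Thus $J$ is the normalized discounted value or the long-run average reward.

For each transition we generate a successor $X^+\sim P_\gamma(X,\cdot)$. With probability $\gamma$, it equals $(S',A')$ with $A'\sim\pi(\cdot\mid S')$. Otherwise it is an independent draw from $d_0$. Invariance of $d$ gives the adjoint Bellman equation

$$
\mathbb E_\nu\big[w^\pi(X)\{f(X^+)-f(X)\}\big]=0\quad\text{for all bounded }f.\tag{1}
$$

By a $Q$-function we mean any $Q\in L^1(d)$ satisfying the Bellman equation

$$
(I-P_\gamma)Q=r-J.\tag{2}
$$

For $\gamma<1$, the usual action-value function solves (2). For $\gamma=1$, the differential action-value function does. Adding a constant preserves (2), and our bounds hold for every choice of that constant.

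The mixing time $\tau$ is the least $t\ge1$ with $\sup_{x,y}\|P_\pi^t(x,\cdot)-P_\pi^t(y,\cdot)\|_{\rm TV}\le1/4$, and is infinite if there is none. When $\tau<\infty$, the solution $Q=\sum_{t\ge0}P_\gamma^t(r-J)$ satisfies $|Q|\le4\tau/3$. Finally, for bounded $f$, define the Dirichlet form

$$
\mathcal D(f):=\mathbb E_d\big[\{f(X^+)-f(X)\}^2\big].
$$

## 3 Motivation and key ideas for Dirichlet validation

### 3.1 Existing validation criteria

A-PBV tests candidate $i$ against the critics $\log(w_i/w_j)$ and subtracts the penalty $(1-\gamma)H_\nu^2(w_i,w_j)/4$. The coefficient reflects the KL contraction that discounting guarantees in one step. At $\gamma=1$ the penalty vanishes, and a rapidly mixing chain need not contract in one step at all. A criterion for long horizons must therefore measure from the data how informative each comparison is.

### 3.2 Key ideas behind D-PBV

The first observation is that, for a suitable critic, the adjoint moments of two candidates add up to an observable square. Let $p_{ij}:=w_i/(w_i+w_j)$, with $p_{ij}:=1/2$ where both candidates vanish. Define

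$$
G_{ij}:=w_i(X)\{p_{ji}(X^+)^2-p_{ji}(X)^2\},\qquad
D_{ij}:=(w_i+w_j)(X)\{p_{ij}(X^+)-p_{ij}(X)\}^2 .
$$

The critic $p_{ji}^2$ is the Brier loss for classifying between the two candidates. Expanding the squares and using $p_{ij}+p_{ji}=1$ and $w_ip_{ji}=w_jp_{ij}$ gives, for every transition,

$$
G_{ij}+G_{ji}=D_{ij}.\tag{3}
$$

If $w_j=w^\pi$, then $\mathbb EG_{ji}=0$ by (1), and hence $\mathbb EG_{ij}=\mathbb ED_{ij}$. A candidate can therefore survive this comparison only if its ratio to the truth changes little along target transitions.

The second observation is that this property already controls value error. Let $u:=w_i/w^\pi$ be bounded. By (2), invariance of $d$, and Cauchy–Schwarz,

$$
\big|\mathbb E_\nu[w_i(r-J)]\big|
=\big|\mathbb E_d[\{u(X^+)-u(X)\}Q(X^+)]\big|
\le\sqrt{\mathcal D(u)}\,\|Q\|_{2,d}.\tag{4}
$$

This is a Dirichlet-form duality of the kind used by Kipnis and Varadhan (1986). The function $Q$ appears only in the analysis.

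The third observation suggests why (4) cannot be improved. Consider a walk on a path of length $L$ that tends to continue in its current direction. It crosses the path in $O(L)$ steps, so its mixing time and $Q$-function are of order $L$. An observer who cannot see the direction sees single steps of a symmetric random walk. Changing the stationary law by $\epsilon$ changes the probabilities of these steps by only $\epsilon/L$, so detecting the change takes $L^2/\epsilon^2$ observations. The ratio can be made independent of the direction, in which case even a correct candidate does not reveal it. Appendix C makes this argument precise.

## 4 The Dirichlet validation algorithm

We penalize each adjoint moment by half of the square in (3):

$$
Z_{ij}:=G_{ij}-\tfrac12D_{ij}=\tfrac12(G_{ij}-G_{ji}).
$$

In particular, $Z_{ji}=-Z_{ij}$. Equation (1) does not determine the scale of the ratio, so we also penalize departures from unit mass.

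> **Algorithm 1: Dirichlet pairwise Bellman validation**
>
> **Require:** candidates $w_1,\ldots,w_M$; validation transitions; $\pi$ and $\gamma$; draws from $d_0$ if $\gamma<1$.
>
> 1. Generate the successors $X_t^+$.
> 2. Let $\hat i$ be the smallest index minimizing $\max_j\mathbb P_nZ_{ij}+(\sqrt{\mathbb P_nw_i}-1)^2$.
> 3. **Return** $\widehat w:=w_{\hat i}$ and $\widehat J:=\min\{\mathbb P_n[\widehat wR],1\}$.

The algorithm computes $O(M^2)$ sample averages and has no tuning parameters.

## 5 Finite-sample guarantees

We use the following conditions.

**(A1)** *Spectral gap of the validation process.* For some $g_b\in(0,1]$, every centered $f\in L^2(\nu)$ satisfies $\|P_bf\|_{2,\nu}\le(1-g_b)\|f\|_{2,\nu}$.

**(A2)** *Bounded and comparable candidates.* For some $C,C_w\ge1$, we have $0\le w_i\le C$ and $w_i\le C_ww_j$ for all $i,j$.

These follow the conditions used for A-PBV, except that we do not require positivity or one-step coverage. Independent transitions satisfy (A1) with $g_b=1$. The symbols $\lesssim$ and $\asymp$ hide constants that depend at most on $C_w$.

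### 5.1 Oracle inequalities

Define the validation error and the effective horizon by

$$
\xi:=\min_aH_\nu(w_a,w^\pi)+\sqrt{\frac{C\log(2M/\delta)}{ng_b}},\qquad
\Lambda:=\min\Big\{\frac1{1-\gamma},\,\tau^2\Big\}.
$$

**Theorem 5.1 (D-PBV oracle guarantee).** *Suppose (A1) and (A2) hold. For every $\gamma\in[0,1]$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every $Q$-function satisfies*

$$
|\widehat J-J|\lesssim\inf_{T\ge0}\Big\{\xi\big(1+\|\min(|Q|,T)\|_{2,d}\big)+d(|Q|>T)\Big\}.\tag{5}
$$

*On the same event,*

$$
H_\nu(\widehat w,w^\pi)+|\widehat J-J|\lesssim\sqrt\Lambda\,\xi.\tag{6}
$$

Centering $Q$ and letting $T\to\infty$ gives $|\widehat J-J|\lesssim\{1+\operatorname{sd}_d(Q)\}\xi$. The selected ratio can thus give an accurate value even when slow mixing prevents accurate estimation of the ratio itself. Inequality (6) replaces the factor $(1-\gamma)^{-1}$ of A-PBV by $\min\{(1-\gamma)^{-1/2},\tau\}$.

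### 5.2 Minimax optimality

Fix $C\ge2$, $M\ge2$, and $\eta\ge0$. An *instance* consists of a finite MDP of any size, a target policy, an offline law, and $M$ candidates. We require that (A2) hold with $C_w=2$, that $w^\pi\le C$, and that $\min_aH_\nu(w_a,w^\pi)\le\eta$. We consider two designs.

- In the *independent design*, the $n$ transitions are independent and $\eta$ is arbitrary.
- In the *trajectory design*, they form one stationary trajectory of a known logging policy with $\pi/b\le C$ and $g_b\ge1/16$. Here $\eta=0$, so one candidate is exactly correct.

An estimator may be any function of the data, the candidates, $\pi$, $\gamma$, and $n$ draws from $d_0$. The *minimax error* over a class of instances is the infimum of those $\epsilon$ for which some estimator has error at most $\epsilon$, with probability at least $3/4$, on every instance in the class.

**Theorem 5.2 (Minimax value error for average rewards).** *There is a universal constant $t_0\geq1$ with the following property. Let $\psi:[0,\infty)\to[0,1]$ be nonincreasing, with $\psi=1$ on $[0,t_0]$, and define*

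$$
V(T):=\int_0^T2t\,\psi(t)\,\mathrm dt,\qquad
\Psi(x):=\inf_{T\ge0}\big\{x\sqrt{V(T)}+\psi(T)\big\}.
$$

*Consider the instances with $\gamma=1$ and $M=2$ in which some $Q$-function satisfies $d(|Q|>t)\le\psi(t)$ for all $t$. In either design, the minimax error for $J$ is*

$$
\asymp\ \Psi\big(\eta+\sqrt{C/n}\big),
$$

*with universal constants. D-PBV attains it without knowing $\psi$, $\eta$, or $C$.*

For larger $M$, the lower bound is unchanged and the upper bound holds with $C\log M$ in place of $C$.

**Corollary 5.3 (Threshold for root-$n$ estimation).** *Fix $C$ and $\psi$, and let $\eta=0$. The minimax error in Theorem 5.2 is $O(n^{-1/2})$ if and only if $\int_0^\infty t\,\psi(t)\,\mathrm dt<\infty$. If $\psi(t)=\min\{1,(t_0/t)^p\}$, its order in $n$ is*

$$
n^{-1/2}\ \ (p>2),\qquad \sqrt{(\log n)/n}\ \ (p=2),\qquad n^{-p/(p+2)}\ \ (0<p<2).
$$

The next result allows discounting and shows that (6) is optimal.

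**Theorem 5.4 (The effective horizon).** *Suppose $\bar\Lambda:=\min\{(1-\gamma)^{-1},\bar\tau^2\}$ is finite and exceeds a universal constant. In either design, the minimax Hellinger error for $w^\pi$ over instances with $\tau\le\bar\tau$ is*

$$
\asymp\ \min\Big\{1,\ \sqrt{\bar\Lambda}\,\big(\eta+\sqrt{C(\log M)/n}\big)\Big\}.
$$

*For $M=2$, the minimax error for $J$ has the same order. The statement for $J$ also holds when the constraint $\tau\le\bar\tau$ is replaced by $\operatorname{sd}_d(Q)\le\bar\tau$.*

Thus mixing in $\tau$ steps helps model selection only as much as discounting at horizon $\tau^2$. When $\eta=0$, the lower bounds hold even if the estimator knows $\nu$, $d_0$, and the reward function.

### 5.3 Comparison with the efficiency bound

For $\gamma=1$ and independent transitions, the efficient influence function has variance

$$
\sigma^2_{\rm eff}=\mathbb E_\nu\big[w^\pi(X)^2\{R-J+(\pi Q)(S')-Q(X)\}^2\big],
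$$

where $(\pi Q)(s)$ averages $Q(s,\cdot)$ under $\pi$ (Liao et al., 2022). Suppose $Q\in L^2(d)$. By (2), the conditional mean of $R-J+Q(X^+)$ given $X$ is $Q(X)$. Therefore, for any $\gamma$,

$$
\mathbb E_d\{R-J+Q(X^+)-Q(X)\}^2
=\mathbb E_d\{R-J+Q(X^+)\}^2-\mathbb E_dQ^2
\le1+2\,\mathbb E_d|Q|.\tag{7}
$$

By Jensen's inequality, $\sigma_{\rm eff}^2\le C(1+2\int_0^\infty\psi)$ throughout the class in Theorem 5.2. For $1<p<2$, the efficiency bound is therefore uniformly finite, yet no estimator is uniformly root-$n$ consistent. A class of $Q$-function candidates closes this gap.

**Proposition 5.5 (Adding $Q$-function candidates).** *Suppose (A1) and (A2) hold and $w^\pi$ is one of the ratio candidates. Let $Q_1,\ldots,Q_K$ be fixed functions, one of which is a square-integrable $Q$-function with $1+\mathbb E_d|Q|\le B$. There is an estimator $\widetilde J$, using $B$, $C$, $g_b$, and $\delta$, such that with probability at least $1-\delta$,*

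$$
|\widetilde J-J|\lesssim\sqrt{\frac{CB\log(2MK/\delta)}{ng_b}}.
$$

The estimator is a truncated and variance-penalized form of minimax $Q$-learning (Uehara et al., 2020).

### 5.4 Nearly on-policy trajectories

When the logging policy is close to the target, D-PBV can use importance-weighted segments of the trajectory in place of single transitions. The resulting improvement is optimal.

**Theorem 5.6 (From off-policy to on-policy validation).** *Let $\gamma=1$, $C=3$, and $\chi\in(0,1]$, and suppose $\chi\bar\tau$ exceeds a universal constant. In the trajectory design, replace the constraints on the logging policy by $\pi/b\le1+\chi$ and $g_b\ge\chi/8$. The minimax Hellinger error over instances with $\tau\le\bar\tau$ is*

$$
\asymp\ \min\big\{1,\ \bar\tau\sqrt{\chi(\log M)/n}\big\}.
$$

*For $M=2$, the minimax error for $J$ has the same order.*

The effective horizon is now $\chi\bar\tau^2$. It becomes linear in $\bar\tau$ only when $\chi$ is of order $1/\bar\tau$, where importance weights over an entire mixing time are already bounded.

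## 6 Discussion

Occupancy ratios can be validated without critics or discounting, but the resulting error is governed by the second moment of the $Q$-function. The efficiency bound is controlled by its first moment. The difference is a factor of the mixing time in sample size for uniformly mixing chains, and a power of $n$ under heavy tails. At long horizons, a model for $Q$ can therefore be necessary for root-$n$ accuracy even when the ratio class is correct.

Several questions remain open. The dependence on $M$ is sharp for the ratio, but our lower bounds for the value use only two candidates. The lower bounds involving approximation error are for independent transitions. We have not tried to optimize the dependence on $C_w$ or $g_b$, and we have not evaluated D-PBV numerically.

## Appendix A. Concentration and Poincaré bounds

We use part (i) of the trajectory Bernstein lemma of van der Laan et al. (2026). For independent transitions, it is Bernstein's inequality.

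**Lemma S1 (Trajectory Bernstein bound).** *Assume (A1). Let $Y_t$ be measurable with respect to the history through $X_{t+1}$, including auxiliary draws. Suppose its conditional law given the history through $X_t$ is a fixed kernel of $X_t$, and that $|Y_t|\le B$. For $x\ge1$ and $s:=\sqrt{x/(ng_b)}$, with probability at least $1-6e^{-x}$,*

$$
|\mathbb P_nY-\mathbb EY|\lesssim s\sqrt{\mathbb EY^2}+Bs^2.\tag{S1}
$$

If also $Y\ge0$, then on the same event

$$
\big|\sqrt{\mathbb P_nY}-\sqrt{\mathbb EY}\big|\lesssim s\sqrt B.\tag{S2}
$$

Indeed, $\mathbb EY^2\le B\,\mathbb EY$, and the left side $y$ of (S2) satisfies $y\max\{y,\sqrt{\mathbb EY}\}\le|\mathbb P_nY-\mathbb EY|$.

The next inequality is standard, and we prove it for completeness.

**Lemma S2 (Poincaré inequality).** *If $\Lambda<\infty$, then $\operatorname{Var}_d(f)\le2\Lambda\,\mathcal D(f)$ for every bounded $f$.*

*Proof.* Suppose $\gamma<1$, and shift $f$ so that $\mathbb E_{d_0}f=0$. Since $\gamma\,dP_\pi\le d$, Jensen's inequality gives $\|\gamma P_\pi f\|_{2,d}\le\sqrt\gamma\|f\|_{2,d}$. Hence

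$$
\mathcal D(f)=2\|f\|_{2,d}^2-2\,\mathbb E_d[f\,\gamma P_\pi f]
\ge2(1-\sqrt\gamma)\|f\|_{2,d}^2\ge(1-\gamma)\operatorname{Var}_d(f).
$$

Now suppose $\tau<\infty$, and shift $f$ so that $\mathbb E_df=0$. Write $W:=P_\gamma^\tau$. The signed measure $W(x,\cdot)-W(y,\cdot)$ equals $\gamma^\tau\{P_\pi^\tau(x,\cdot)-P_\pi^\tau(y,\cdot)\}$, so its absolute value has mass at most $1/2$. By Cauchy–Schwarz,

$$
\{Wf(x)-Wf(y)\}^2\le\tfrac12\{W(f^2)(x)+W(f^2)(y)\}.
$$

Integrating over $d\otimes d$ gives $\|Wf\|^2_{2,d}\le\|f\|_{2,d}^2/2$. For a stationary $P_\gamma$-chain $(U_t)$, it follows that

$$
\mathbb E\{f(U_\tau)-f(U_0)\}^2\ge(2-\sqrt2)\operatorname{Var}_d(f).
$$

By Minkowski's inequality, the left side is at most $\tau^2\mathcal D(f)$. ∎

## Appendix B. Proofs for D-PBV

### B.1 Score comparison and truncation

Let $k$ minimize $H_\nu(w_a,w^\pi)$, and write $e:=H_\nu(w_k,w^\pi)$. Let $u:=\widehat w/w_k$, with $u:=1$ where both vanish. By (A2), $\widehat w=uw_k$ and $C_w^{-1}\le u\le C_w$.

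**Lemma S3 (Dirichlet bound for the selected candidate).** *Under (A1) and (A2), with probability at least $1-\delta$,*

$$
\mathcal D(u)\lesssim\xi^2,\qquad
\big|\sqrt{\mathbb E_\nu\widehat w}-1\big|\lesssim\xi,\qquad
\big|\mathbb P_n[\widehat wR]-\mathbb E_\nu[\widehat wr]\big|\lesssim\xi+\xi^2.
$$

*Proof.* Put $\mathcal E_j:=\mathbb ED_{kj}$, $\Delta_j:=p_{jk}(X^+)-p_{jk}(X)$, and $z:=\sqrt{w_k}-\sqrt{w^\pi}$. Then

$$
|w_k-w^\pi|\le2\sqrt{w_k}\,|z|+z^2,\qquad
|p_{jk}(X^+)^2-p_{jk}(X)^2|\le\min\{1,2|\Delta_j|\}.
$$

Subtracting (1) from $\mathbb EG_{kj}$ and applying Cauchy–Schwarz gives

$$
\mathbb EZ_{kj}\le4e\sqrt{\mathcal E_j}+e^2-\mathcal E_j/2.
$$

Moreover, $|Z_{kj}|\le(w_k+w_j)(X)|\Delta_j|\le2C$, so $\mathbb EZ_{kj}^2\le2C\mathcal E_j$.

Apply Lemma S1 with $x=\log(18M/\delta)$ to the $3M$ variables $Z_{kj}$, $w_j(X)$, and $w_j(X)R$. On the resulting event, for a universal $c$ and all $j$,

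$$
\mathbb P_nZ_{kj}\le-\mathcal E_j/4+c\,\xi^2,\qquad
\big|\sqrt{\mathbb P_nw_j}-\sqrt{\mathbb E_\nu w_j}\big|\le c\,\xi.
$$

Since $|\sqrt{\mathbb E_\nu w_k}-1|\le e$, the criterion in Algorithm 1 is $O(\xi^2)$ at $k$, and hence at $\hat i$. Both of its terms are nonnegative, because $Z_{ii}=0$. This proves the second claim. The third then follows from (S1) and $\mathbb E(w_jR)^2\le C\,\mathbb E_\nu w_j$.

By antisymmetry,

$$
\mathcal E_{\hat i}/4-c\,\xi^2\le\mathbb P_nZ_{\hat ik}\lesssim\xi^2 .
$$

Using $w^\pi\le2w_k+2z^2$, we obtain $\mathcal D(p_{\hat ik})\le2\mathcal E_{\hat i}+2e^2\lesssim\xi^2$. Finally, $u=p_{\hat ik}/(1-p_{\hat ik})$, and this map is $(1+C_w)^2$-Lipschitz on the range of $p_{\hat ik}$. This proves the first claim. ∎

The next lemma is a discrete form of Kato's inequality. Let $Q^T$ denote $Q$ clipped to $[-T,T]$.

**Lemma S4 (Residual of a truncated $Q$-function).** *Every $Q$-function satisfies*

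$$
\|r-J-(I-P_\gamma)Q^T\|_{1,d}\le2\,d(|Q|>T).
$$

*Proof.* Let $Q_\pm:=(\pm Q-T)_+$, so that the residual equals $(I-P_\gamma)(Q_+-Q_-)$. On $\{Q\le T\}$, we have $(I-P_\gamma)Q_+\le0$. On $\{Q>T\}$, the inequality $P_\gamma Q_+\ge P_\gamma Q-T$ gives $(I-P_\gamma)Q_+\le r-J\le1$. Since $(I-P_\gamma)Q_+$ has mean zero under $d$, its $L^1(d)$ norm is at most $2d(Q>T)$. The same argument applies to $Q_-$. ∎

### B.2 Oracle inequalities

*Proof of Theorem 5.1.* Work on the event in Lemma S3. If $\xi>1$, both claims follow from $|\widehat J-J|\le1$ and $H_\nu(\widehat w,w^\pi)\le\sqrt{\mathbb E_\nu\widehat w}+1$. Assume $\xi\le1$.

*Value error.* We have

$$
\mathbb E_\nu[\widehat wr]-J
=\mathbb E_d[u(r-J)]+\mathbb E_\nu[u(w_k-w^\pi)(r-J)]+J(\mathbb E_\nu\widehat w-1).
$$

The last two terms are $O(\xi)$, since $\|w_k-w^\pi\|_{1,\nu}\le2e+e^2$. For the first term, Lemma S4 and the calculation in (4), applied to $Q^T$, give

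$$
|\mathbb E_d[u(r-J)]|\le\sqrt{\mathcal D(u)}\,\|Q^T\|_{2,d}+2C_w\,d(|Q|>T).
$$

Lemma S3 now proves (5).

*Ratio error.* Let $\bar u:=\mathbb E_du$. By the triangle inequality,

$$
H_\nu(\widehat w,w^\pi)\le H_\nu(uw_k,uw^\pi)+\|\sqrt u-\sqrt{\bar u}\|_{2,d}+|\sqrt{\bar u}-1|.
$$

The first term is at most $\sqrt{C_w}\,e$. The second is at most $\{C_w\operatorname{Var}_d(u)\}^{1/2}\lesssim\sqrt\Lambda\,\xi$, by Lemma S2. The third is at most $\sqrt{C_w}\,e+|\sqrt{\mathbb E_\nu\widehat w}-1|\lesssim\xi$. This proves the ratio bound in (6). The value bound in (6) follows from the decomposition above and $|\mathbb E_d[u(r-J)]|\le\operatorname{Var}_d(u)^{1/2}$. ∎

*Proof of Proposition 5.5.* Put $\rho:=\{C\log(2MK/\delta)/(ng_b)\}^{1/2}$ and $T:=\sqrt B/\rho$. We may assume $\sqrt B\rho\le1$, so $T\ge1$. Let $Y_i:=R+Q_i^T(X^+)-Q_i^T(X)$, so that $|Y_i|\le3T$. Choose $(\tilde i,\widetilde J)$ to minimize

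$$
\Gamma(i,y):=\max_a\Big\{\big|\mathbb P_n[w_a(Y_i-y)]\big|+\rho\sqrt{\mathbb P_n[w_aY_i^2]}\Big\},\qquad i\le K,\ y\in[0,1].
$$

Apply (S1) and (S2) to all $w_a$, $w_aY_i$, and $w_aY_i^2$, noting that $\mathbb E_\nu w_a\le C_w$. With probability at least $1-\delta$, for all $a$, $i$, and $y$,

$$
\big|(\mathbb P_n-\mathbb E)[w_a(Y_i-y)]\big|\lesssim\rho\sqrt{\mathbb E[w_aY_i^2]}+\sqrt B\rho,\qquad
\Big|\sqrt{\mathbb P_n[w_aY_i^2]}-\sqrt{\mathbb E[w_aY_i^2]}\Big|\lesssim\sqrt B.
$$

Let $i^\star$ index the true $Q$-function. Clipping is $1$-Lipschitz and $w_a\le C_ww^\pi$, so (7) gives $\mathbb E[w_aY_{i^\star}^2]\lesssim B$. Lemma S4 and Markov's inequality give $|\mathbb E[w_a(Y_{i^\star}-J)]|\lesssim B/T=\sqrt B\rho$. Therefore

$$
\Gamma(\tilde i,\widetilde J)\le\Gamma(i^\star,J)\lesssim\sqrt B\rho .
$$

By (1), $\mathbb E[w^\pi(Y_i-y)]=J-y$ for every $i$ and $y$. Taking $w_a=w^\pi$ in the deviation bounds gives $|J-\widetilde J|\lesssim\Gamma(\tilde i,\widetilde J)+\sqrt B\rho$, which proves the claim. ∎

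## Appendix C. Hard instances

### C.1 Construction

Fix a logging probability $\beta\in(0,1)$ and a discount factor $\gamma\in(0,1]$. Set

$$
\lambda:=\lambda_0(1-\beta),\qquad h:=\frac{1-\gamma}{\gamma\lambda},
$$

where $\lambda_0\in(0,1)$ is a universal constant chosen in Lemma S6. For $j=1,\ldots,N$, fix an integer length $L_j\ge2$, a mass $m_j>0$, and a perturbation $\epsilon_j\in(0,1/100]$. We require $\sum_jm_j\le1/2$ and $hL_j^2\le1$. Define

$$
\zeta_j:=\epsilon_j/L_j,\qquad \mathcal I:=\sum_jm_j\zeta_j^2 .
$$

**States.** A latent state $z=(v,\sigma)$ has a position $v$ and a direction $\sigma\in\{+,-\}$. The positions consist of a hub and, for each $j$, a pair of paths attached to it. We call these paths spokes $0$ and $1$ of pair $j$. Each has sites $1,\ldots,L_j$, and site $0$ denotes the hub. The reward is $1$ on every spoke numbered $1$ and is $0$ elsewhere. At the hub, the direction is a fair coin that is redrawn at every step and affects nothing, so we treat the hub as one state.

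**Measures.** Let $\theta\in\{0,1\}^N$, and suppress the index $j$. For $1\le i\le L$, set $g_i:=1-\zeta(i-1)$ on spoke $\theta_j$ and $g_i:=1$ on the other spoke. Set $g_{L+1}:=0$ and $\bar g_i:=1-\zeta(i-1)/2$. On each spoke, define

$$
d_\theta(i,\sigma):=\alpha g_i,\qquad \nu_0(i,\sigma):=\alpha\bar g_i,\qquad
\alpha:=\frac{m}{4\sum_{i\le L}\bar g_i}\in\Big[\frac m{4L},\frac m{2L}\Big].
$$

Both measures give mass $m_j$ to pair $j$. They give the remaining mass, which is at least $1/2$, to the hub.

**Kernel.** Let $s_i:=h\sum_{l=i}^L(\bar g_l-g_l)$, so that $|s_i|\le\zeta/2$ and $s_{L+1}=0$. We define $P_\theta$ through the following flows. Any remaining probability is assigned to staying in place.

| Transition $z\to z'$ | Range | Flow $d_\theta(z)P_\theta(z,z')/\alpha$ |
|---|---|---|
| $(i,+)\to(i+1,+)$ | $0\le i<L$ | $g_{i+1}/2$ |
| $(i,-)\to(i+1,-)$ | $0\le i<L$ | $g_{i+1}/4$ |
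| $(i,+)\to(i-1,+)$ | $1\le i\le L$ | $g_i/4+s_i$ |
| $(i,-)\to(i-1,-)$ | $1\le i\le L$ | $g_i/2+s_i$ |
| $(i,+)\to(i,-)$ | $1\le i\le L$ | $(g_i-g_{i+1})/4$ |

Since $g_1=1$, transitions from the hub do not depend on $\theta$. The probability of leaving the hub is at most $\frac32\sum_jm_j/L_j<1$.

On a spoke, every entry of $P_\theta$ is within $2\zeta\le1/100$ of its value at $\zeta=0$. In particular, $P_\theta$ is a Markov kernel. The feasible changes of position are to move down, to stay, and, if $i<L$, to move up. Each has probability at least $1/5$ from either direction.

**Actions.** Action $1$ makes a *move* according to $P_\theta$ with probability $\lambda$, and otherwise *idles*. Its kernel is $P_\theta^\lambda:=(1-\lambda)I+\lambda P_\theta$. Action $0$ *resets* the state by drawing it from

$$
\mu_\theta:=\nu_0+\lambda_0\beta(\nu_0-\nu_0P_\theta).
$$

The target policy always takes action $1$, and its initial state has law $\nu_0$. The logging policy takes action $1$ with probability $\beta$ in every state.

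**Lemma S5 (Properties of the latent MDP).**

1. *The law $\mu_\theta$ is a probability measure. The law $\nu_0$ is invariant under the logging policy, whose trajectory satisfies (A1) with $g_b=(1-\beta)/4$.*
2. *The occupancy ratio is $w_\theta(z,a)=\mathbf 1\{a=1\}\,d_\theta(z)/\{\beta\nu_0(z)\}$. It does not depend on the direction, and $\beta w_\theta(z,1)\in[0.99,1.01]$.*
3. *The values at $\theta=\mathbf 0$ and $\theta=\mathbf 1$ differ by at least $\frac18\sum_jm_j\epsilon_j$. In general, $\|d_\theta-d_{\theta'}\|_1\ge\frac14\sum_{j:\theta_j\ne\theta'_j}m_j\epsilon_j$.*
4. *Under action $1$, some $Q$-function vanishes at the hub and satisfies $|Q|\le13L_j/\lambda$ on pair $j$.*
5. *If all $L_j=L$ and $\sum_jm_j=1/100$, then $\tau\le1+135L/\lambda$.*

*Proof.* *Occupancy.* Without the terms $s_i$, the inflow and outflow at each $(i,\sigma)$ both equal $\alpha(g_i/2+g_{i+1}/4)$. These terms add a net outflow of $\alpha(s_i-s_{i+1})=\alpha h(\bar g_i-g_i)$. Hence

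$$
d_\theta-d_\theta P_\theta=h(\nu_0-d_\theta)\tag{S3}
$$

on the spokes, and also at the hub by conservation of mass. This is equivalent to $d_\theta=\gamma\,d_\theta P_\theta^\lambda+(1-\gamma)\nu_0$. Thus $d_\theta$ is the target state occupancy. Uniqueness at $\gamma=1$ follows because every state leads to the hub.

*Logging process.* The ratio $\nu_0/d_\theta$ equals one at the hub and at site $1$. Between neighboring sites it changes by a factor within $1\pm\zeta$. By (S3), $d_\theta P_\theta/d_\theta$ equals one at the hub and lies within $1\pm\zeta$ on a spoke. Therefore

$$
|\nu_0P_\theta/\nu_0-1|\le4\zeta_j\ \text{ on pair }j,\qquad \nu_0P_\theta=\nu_0\ \text{ at the hub}.\tag{S4}
$$

It follows that $\mu_\theta$ is a probability measure with $\nu_0/2\le\mu_\theta\le2\nu_0$. By its definition, $\beta\,\nu_0P_\theta^\lambda+(1-\beta)\mu_\theta=\nu_0$.

For a centered function $f$ of the state and action, let $\bar f$ be its average over the logged action. Jensen's inequality and invariance give

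$$
\|P_bf\|_{2,\nu}^2
\le\beta\,\mathbb E_{\nu_0P^\lambda_\theta}\bar f^2+(1-\beta)(\mathbb E_{\mu_\theta}\bar f)^2
=\mathbb E_{\nu_0}\bar f^2-(1-\beta)\operatorname{Var}_{\mu_\theta}\bar f .
$$

Since $\mu_\theta\ge\nu_0/2$, the right side is at most $\{1-(1-\beta)/2\}\|f\|_{2,\nu}^2$. This proves part 1. Part 2 follows from $g_i/\bar g_i\in[0.99,1.01]$.

*Separation.* Changing $\theta_j$ moves mass $\alpha\epsilon(L-1)\ge m\epsilon/8$ from one spoke of pair $j$ to the other. This proves part 3.

*Hitting times.* Define $F:=0$ at the hub, $F(i,-):=i$, and $F(i,+):=2L+2-i$. Under $P_\theta$, the expected change in $F$ from $(i,-)$ is $\Pr(\text{up})-\Pr(\text{down})$. From $(i,+)$, it is at most $\Pr(\text{down})-\Pr(\text{up})-2\Pr(\text{turn})$, where a turn is the last transition in the table. Both quantities are at most $-1/5$, including at $i=L$. Thus the expected time to reach the hub under action $1$ is at most $5(2L+1)/\lambda\le13L/\lambda$.

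The $Q$-function that vanishes at the hub satisfies $(I-\gamma P_\theta^\lambda)Q=r-c$ for a constant $c\in[0,1]$. It therefore equals the expected discounted sum of $r-c$ before the hub is reached. This proves part 4.

For part 5, let $t:=\lceil26L/\lambda\rceil\le27L/\lambda$. The hub is reached by time $t$ with probability at least $1/2$. It is then left within $t$ steps with probability at most $0.015\,t\lambda/L<1/2$. Hence the chain is at the hub at time $t$ with probability at least $1/4$, from any start. Five such blocks suffice, since $(3/4)^5<1/4$. One further step accounts for an initial action $0$. ∎

### C.2 Information in the visible data

The *visible data* are the positions and actions in the sample. They determine the rewards.

**Lemma S6 (Information bound).** *For a sufficiently small universal $\lambda_0$, the following holds for both independent transitions and a stationary trajectory. For any $\theta,\theta'$, the KL divergence between the laws of the visible data is $O\{n\beta(1-\beta)\mathcal I\}$.*

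*Proof.* Reveal whether each step is a reset, an idle step, or a move. This can only increase the divergence. The step types are independent, with probabilities $1-\beta$, $\beta(1-\lambda)$, and $\beta\lambda$.

Let $\zeta(v):=\zeta_j$ on pair $j$, and let $\zeta(v):=0$ at the hub. Let $\Delta$ be the absolute difference, between $\theta$ and $\theta'$, in the conditional probability that the current direction is $+$ given the revealed history. Initially $\Delta=0$, and $\Delta=0$ at the hub. We apply the chain rule to a trajectory, bounding each conditional KL divergence by the corresponding $\chi^2$ divergence.

- An idle step contributes nothing and leaves $\Delta$ unchanged.
- By (S4), a reset contributes $O(\beta^2\mathcal I)$ and leaves $\Delta=O(\zeta(v))$.
- A move from the hub contributes nothing and leaves $\Delta=0$.
- For a move from a spoke, the two conditional probabilities of each next latent state differ by at most $\Delta+4\zeta$. Each feasible next position has probability at least $1/5$. The step therefore contributes $O\{(\Delta+\zeta)^2\}$. By Bayes' rule, the new value of $\Delta$ is at most $15(\Delta+4\zeta)$.

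Moves can change spokes only by passing through the hub. Consequently, there is a universal $A\ge1$ such that $\Delta+\zeta(v)\le A^{k+1}\zeta(v)$ when $k$ moves have occurred since the last reset or the start.

At a fixed time, this count equals $k$ with probability at most $\{\beta\lambda/(1-\beta)\}^k\le\lambda_0^k$. Given the step types, the latent state then has law $\mu_\theta P_\theta^k$ or $\nu_0P_\theta^k$. By (S4), both are at most $2^{k+1}\nu_0$. Since $\mathbb E_{\nu_0}\zeta(v)^2=\mathcal I$, the total divergence is at most a constant times

$$
n(1-\beta)\beta^2\mathcal I+n\beta\lambda\,\mathcal I\sum_{k\ge0}\lambda_0^k(2A^2)^{k+1}.
$$

Taking $\lambda_0=1/(4A^2)$ proves the claim. For independent transitions, every step starts from $\nu_0$ with $\Delta=0$, so only the term $k=0$ occurs. ∎

### C.3 Concealing the direction

Consider finite latent MDPs whose states are pairs $(v,\sigma)$, with $\sigma$ in a finite set that we identify with $\mathbb Z_q$. Suppose rewards and candidates depend only on $v$ and the action.

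Given a key $(k_1,\ldots,k_{N_0})\in\mathbb Z_q^{N_0}$, define an *encoded* MDP with states $(v,\ell,y)$. Such a state represents the latent state $(v,y+k_\ell)$. Whenever a state is generated, draw its latent state, draw a fresh uniform label $\ell\in\{1,\ldots,N_0\}$, and set $y:=\sigma-k_\ell$.

The ratio and $Q$-function of the encoded MDP are those of the represented latent state. The value, approximation errors, and mixing-time bounds are preserved. The proof of the spectral gap in Lemma S5 applies unchanged.

**Lemma S7 (Reduction to visible data).** *Let the key be uniformly random and independent of $\theta$. The probability of identifying $\theta$ from the encoded data exceeds the best probability achievable from the visible data by at most $9n^2/N_0$.*

*Proof.* At most $3n$ states are observed, including draws from $d_0$. Their labels are independent of the latent data and are distinct with probability at least $1-9n^2/N_0$. Given distinct labels, the coordinates $y$ are independent and uniform, regardless of $\theta$ and the latent data. On this event, the encoded data can be simulated from the visible data. ∎

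We take $N_0$ large enough that this error is at most $1/100$. The positions in the draws from $d_0$ have the same law for all $\theta$, so they carry no information. In Section C.1, the direction is uniform given the position under $\nu_0$. The encoded laws $\nu$ and $d_0$ therefore depend on neither $\theta$ nor the key.

### C.4 Misspecified candidates

**Lemma S8 (Indistinguishable misspecified instances).** *For independent transitions, the latent models for $\theta\in\{\mathbf 0,\mathbf 1\}$ can be modified so that their visible data have the same law for every sample size. The values are unchanged, $w^\pi\le1.5/\beta$, and $H_\nu^2(w_\theta,w^\pi)\lesssim\mathcal I$. The bounds in parts 4 and 5 of Lemma S5 increase by at most one, where part 4 now refers to the next latent state.*

*Proof.* Let $G_\theta(v'\mid v)$ be the law of the next position under action $1$ when the current direction is uniform. Set

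$$
\kappa_\theta(v,v'):=G_{\mathbf 0}(v'\mid v)/G_\theta(v'\mid v)
$$

for feasible pairs of positions. The bounds on $P_\theta$ in Section C.1 give $|\kappa_\theta-1|\le40\zeta(v)\le1/5$.

Enlarge the latent state to $(z,z')$, where only the position $v$ of $z$ is visible. Action $1$ leads to $(z',z'')$ with $z''\sim P_\theta^\lambda(z',\cdot)$. Action $0$ and the initial distribution both draw from $\nu_0(z)P_\theta^\lambda(z,z')$. The target occupancy is then $d_\theta(z)P_\theta^\lambda(z,z')$, so the value is unchanged.

Let the offline state law be

$$
\nu_0(z)\,P_\theta^\lambda(z,z')\,\kappa_\theta(v,v'),
$$

where $v'$ is the position of $z'$. The visible position has law $\nu_0$. The next position has law $G_{\mathbf 0}(\cdot\mid v)$ under action $1$ and law $\nu_0$ under action $0$. None of these laws depends on $\theta$.

The true ratio is $w_\theta/\kappa_\theta\le1.5/\beta$, and

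$$
H_\nu^2(w_\theta,w^\pi)=\mathbb E_d\big(\sqrt{\kappa_\theta}-1\big)^2\lesssim\mathcal I .
$$

Finally, $r(z)-c+\gamma Q(z')$ is a $Q$-function of the enlarged model, with $c$ and $Q$ as in the proof of Lemma S5. The enlarged chain couples at most one step after its second coordinate does. ∎

## Appendix D. Proofs of the minimax bounds

### D.1 A two-point bound

For Theorems 5.2 and 5.4, take $\beta:=3/(2C)\le3/4$. Then $\lambda\ge\lambda_0/4$, $g_b\ge1/16$, and $\pi/b\le C$. All true ratios are at most $C$, and the candidates $w_\theta$ satisfy (A2) with $C_w=2$.

Write $x:=\eta+\sqrt{C/n}$ and use the candidates $w_{\mathbf 0}$ and $w_{\mathbf 1}$. There is a universal $c_0>0$ such that, over the encoded instances,

$$
\mathcal I\le c_0x^2\quad\Longrightarrow\quad\text{the minimax error for }J\text{ is at least }\frac1{16}\sum_jm_j\epsilon_j.\tag{S5}
$$

To see this, first suppose $\eta\le\sqrt{C/n}$, and use the correctly specified instances. For small $c_0$, Lemma S6 and Pinsker's inequality show that the visible laws are within $1/4$ in total variation. If instead $\eta>\sqrt{C/n}$, use Lemma S8. The visible laws then coincide, and the approximation error is at most $\eta$ for small $c_0$.

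In both cases, Lemma S7 shows that no test identifies $\theta$ with average probability above $5/8+1/100<3/4$. Part 3 of Lemma S5 now gives (S5).

### D.2 Arbitrary tails

*Proof of Theorem 5.2.* The upper bound follows from (5), since $\mathbb E_d\min(|Q|,T)^2\le V(T)$. For $T\ge t_0$ we have $V(T)\ge1$, and for $T<t_0$ we have $\psi(T)=1$. The additive constant in (5) is therefore absorbed.

For the lower bound, set $B_0:=1+52/\lambda_0$ and $t_0:=2B_0$. For $j\geq1$, let $L_j:=2^j$ and $T_j:=B_0L_j$, so that $\psi(T_1)=1$. Given $N$, choose

$$
m_j:=\tfrac12\{\psi(T_j)-\psi(T_{j+1})\}\quad(j<N),\qquad m_N:=\tfrac12\psi(T_N),
$$

omitting pairs of zero mass. These masses sum to $1/2$, and $h=0$ because $\gamma=1$. By Lemmas S5 and S8, for $t\ge t_0$,

$$
d(|Q|>t)\le\sum_{j:T_j>t}m_j\le\psi(t).
$$

Thus the instances belong to the required class.

Let $U_N:=\sum_{j\le N}m_jL_j^2$. Summation by parts gives $U_N\ge\frac38\sum_{j\le N}\psi(T_j)L_j^2$. Monotonicity of $\psi$ gives $V(T_{N+1})\le4B_0^2\sum_{j\le N}\psi(T_j)L_j^2$. Increasing $N$ by one only moves mass to a pair of twice the length. Hence

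$$
V(T_{N+1})\lesssim U_N,\qquad \psi(T_N)\le2U_N/L_N^2,\qquad U_{N+1}\le4U_N.\tag{S6}
$$

Take $\epsilon_j:=sL_j^2$, where $s:=c_1\min\{L_N^{-2},x/\sqrt{U_N}\}$ and $c_1:=\min\{1/100,\sqrt{c_0}\}$. Then $\epsilon_j\le1/100$ and $\mathcal I=s^2U_N\le c_0x^2$. By (S5), for every $N$, the minimax error is at least a constant times

$$
\min\big\{U_N/L_N^2,\ x\sqrt{U_N}\big\}.\tag{S7}
$$

Let $N$ be the least index with $U_N/L_N^2\le x\sqrt{U_N}$. It exists because $U_N\le L_N^2/2$. If $N=1$, then (S7) equals $1/2$, while $\Psi\le1$. If $N>1$, then (S7) at $N-1$ equals $x\sqrt{U_{N-1}}$. By (S6),

$$
\Psi(x)\le x\sqrt{V(T_N)}+\psi(T_N)\lesssim x\sqrt{U_{N-1}}+x\sqrt{U_N}\lesssim x\sqrt{U_{N-1}} .
$$

In either case, the minimax error is at least a constant times $\Psi(x)$. ∎

*Proof of Corollary 5.3.* If $V(\infty)<\infty$, then $\Psi(x)\le x\sqrt{V(\infty)}$. Otherwise $\psi$ is positive everywhere, and for every $T$,

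$$
\Psi(x)/x\ge\min\{\sqrt{V(T)},\ \psi(T)/x\}.
$$

Hence $\Psi(x)/x\to\infty$ as $x\to0$.

For a power tail with $p<2$, the two terms defining $\Psi$ have orders $xT^{1-p/2}$ and $T^{-p}$. They balance at order $x^{2p/(p+2)}$. For $p=2$, they have orders $x\sqrt{\log T}$ and $T^{-2}$, whose sum has infimum of order $x\sqrt{\log(1/x)}$. Substituting $x=\sqrt{C/n}$ gives the stated rates. ∎

### D.3 Mixing and discounting

*Proof of Theorem 5.4.* The upper bounds follow from Theorem 5.1. When the bound exceeds one, we use the estimate zero instead.

For the lower bounds, take all lengths equal to $L:=\lfloor c\sqrt{\bar\Lambda}\rfloor$, all masses equal to $1/(100N)$, and all perturbations equal to $\epsilon$. For a small universal $c$ and sufficiently large $\bar\Lambda$, we have $L\ge2$, $hL^2\le1$, and $140L/\lambda\le\bar\tau$. By Lemmas S5 and S8, the instances satisfy both $\tau\le\bar\tau$ and $\operatorname{sd}_d(Q)\le\bar\tau$. Also, $\mathcal I=\epsilon^2/(100L^2)$.

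*Value.* Apply (S5) with $\epsilon=\min\{1/100,\sqrt{c_0}\,Lx\}$.

*Ratio, validation term.* We use the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9). For $N\ge8$, it provides at least $2^{N/8}$ binary vectors with pairwise Hamming distances at least $N/8$. Take $N=\lceil8\log_2M\rceil$, choose $M$ of these vectors, and use the corresponding $w_\theta$ as candidates. They share the same $\nu$, and part 3 of Lemma S5 gives

$$
H_\nu(w_\theta,w_{\theta'})\ge\tfrac12\|d_\theta-d_{\theta'}\|_1\ge\epsilon/6400 .
$$

Choose $\epsilon=\min\{1/100,c'L\sqrt{C(\log M)/n}\}$. For small $c'$, Lemma S6 bounds all pairwise KL divergences by $(\log M)/32$.

If $M\ge16$, Fano's inequality shows that $\theta$ is identified from the visible data with average probability at most $1/2$. If $M<16$, Pinsker's inequality applied to two of the vectors gives the bound $5/8$. By Lemma S7, the minimax Hellinger error is at least a constant times $\epsilon$.

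*Ratio, approximation term.* Suppose $\eta>0$. Use Lemma S8 with $\epsilon=\min\{1/100,c'L\eta\}$, so that the approximation error is at most $\eta$. Suppose a ratio estimator has Hellinger error at most $\epsilon'\in(0,1]$ with probability $3/4$. Clipping it at $C$ does not increase its error.

Now average the clipped ratio times the reward over additional independent transitions. With a number of transitions depending only on $C$ and $\epsilon'$, this estimates $J$ within $4\epsilon'$ with probability at least $0.7$. The two visible laws coincide at every sample size, and $N_0$ may be chosen for the enlarged sample. Lemma S7 and part 3 of Lemma S5 therefore force $\epsilon'\gtrsim\epsilon$.

The larger of the two ratio lower bounds has the stated order. ∎

### D.4 Nearly on-policy trajectories

*Proof of Theorem 5.6.* *Upper bound.* Let $k:=\lceil1/\chi\rceil$. The claim is trivial if $n<k$. Otherwise, divide the trajectory into $\lfloor n/k\rfloor$ consecutive blocks of $k$ transitions. For the block starting at time $t$, take $X:=X_t$ and $R:=R_t$. Form $X^+$ from $S'_{t+k-1}$ and an independent target action. In Algorithm 1, multiply each $Z_{ij}$ by

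$$
\omega:=\prod_{s=1}^{k-1}\frac{\pi(A_{t+s}\mid S_{t+s})}{b(A_{t+s}\mid S_{t+s})}\le(1+\chi)^{k-1}\le3 .
$$

Weighted expectations equal expectations with $X^+\sim P_\pi^k(X,\cdot)$. The weight preserves antisymmetry and increases the envelope and second-moment bounds in Lemma S3 by at most a factor of three.

The chain of block starts has spectral gap at least $1-(1-\chi/8)^k\ge1-e^{-1/8}$. The kernel $P_\pi^k$ has invariant law $d$ and mixing time at most $\lceil\bar\tau/k\rceil$. The proof of (6) therefore gives an error of order

$$
\lceil\bar\tau/k\rceil\sqrt{k(\log M)/n}\ \lesssim\ \bar\tau\sqrt{\chi(\log M)/n}.
$$

*Lower bound.* Take $\beta:=1/(1+\chi)$. Then $\chi/2\le1-\beta\le\chi$, so $g_b\ge\chi/8$, and all ratios are at most $3$. Use the equal-length construction of Section D.3 with $L:=\lfloor\lambda\bar\tau/140\rfloor\asymp\chi\bar\tau$. By Lemma S6, the pairwise KL divergences are of order at most

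$$
n\chi\epsilon^2/L^2\asymp n\epsilon^2/(\chi\bar\tau^2).
$$

Choose $\epsilon=\min\{1/100,c'\bar\tau\sqrt{\chi(\log M)/n}\}$. The testing arguments of Sections D.3 and D.1 give the lower bounds for the ratio and the value, respectively. ∎
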